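\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{condi}{Condition}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{SAdam: A One-Potential Proof of Logarithmic Regret\\
for Strongly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SAdam is a version of Adam whose regret on strongly convex losses is
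logarithmic and adapts to the observed gradients. The existing proofs split
the regret into three parts and estimate each by a different argument. We give
a proof with no such split. It is the usual telescoping proof for online
gradient descent, with the distance to the comparator measured from a point
shifted along the momentum. This is possible because projection never
increases the shifted distance. The proof is self-contained and yields the
theorem of Wang et al.\ (2019) in full. It also removes one of the three terms
of their bound, covers constant and decaying momentum together, and does not
need a bounded decision set.
\end{abstract}

\section{Introduction}
In Online Convex Optimization (OCO), a learner plays points
$\bx_1,\dots,\bx_T$ of a convex set $\D\subseteq\mathbb{R}^d$, and sees the
convex loss $f_t$ only after committing to $\bx_t$. Its performance is
measured by the regret
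\[
R(T):=\sum_{t=1}^T\big(f_t(\bx_t)-f_t(\bx_*)\big),
\]
where $\bx_*$ minimizes $\sum_{t=1}^T f_t$ over $\D$. For strongly convex
losses, Online Gradient Descent (OGD) has $O(\log T)$ regret
\citep{hazan2007}, and the proof takes a few lines: drop the projection,
expand a squared distance, and telescope.

\citet{wang2019} designed SAdam, which attains a data-dependent logarithmic
regret while keeping the momentum and the coordinate-wise step sizes of Adam
\citep{kingma2015}. Its analysis is considerably longer than that of OGD. The
reason is that the algorithm moves along an average of past gradients, whereas
the regret is charged for the current one. Both the original proof and the
simpler one of \citet{alacaoglu2020} turn this mismatch into error terms,
which then have to be bounded.

In this paper, we show that the few lines for OGD suffice for SAdam once the
right squared distance is chosen. We measure the distance to $\bx_*$ from a
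point lying ahead of the iterate in the direction of the momentum step. The
cross terms of two consecutive squared distances then combine to give exactly
the current gradient. An elementary geometric fact (Lemma~\ref{lem:proj})
shows that the projection can still be dropped. Apart from the optimality
condition of a projection, no outside result is used.

\medskip\noindent{\bf Notation.}
Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and
$[T]=\{1,\dots,T\}$. For $H\succ0$, put
$\langle\bx,\by\rangle_H=\bx^\top H\by$ and
$\|\bx\|_H^2=\langle\bx,\bx\rangle_H$, and let $\Pi_\D^H(\bx)$ be the point of
$\D$ nearest to $\bx$ in this norm. The $i$-th entries of $\bg_t$, of $\mm_t$
and of the diagonal of $V_t$ are $g_{t,i}$, $m_{t,i}$ and $v_{t,i}$. We take
$0^0=1$.

\section{Related Work}
We recall the two existing analyses of SAdam, and then the sources of the
ideas used here.

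Logarithmic regret for variants of Adagrad and RMSprop, which have no
momentum, was studied by \citet{mukkamala2017}. To include momentum,
\citet{wang2019} follow the scheme of \citet{reddi2018}. They apply Young's
inequality to the old momentum and obtain three sums. The first is handled by
summation by parts. The second needs the momentum to be unrolled, the
Cauchy--Schwarz inequality, and an exchange of a double sum. The third is an
arithmetico-geometric series, which stays bounded only because the momentum
parameter decays.

The closest work, and the simplest earlier proof known to us, is that of
\citet[Lemma~1 and Theorem~3]{alacaoglu2020}, who first showed that the decay
is unnecessary. They solve the momentum recursion for the current gradient, a
step that we borrow. This again gives three parts: a linear regret for the
momentum vectors, bounded as for OGD; a movement term, bounded through the
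distance between consecutive iterates; and a boundary term, bounded by
H\"older's inequality using the diameter and the gradient bound. Their theorem
on SAdam is stated for constant momentum and $\beta_{2t}=1-1/t$, and they also
extend their technique to non-increasing momentum schedules.

Shifted iterates are a standard tool for momentum methods without
constraints; see \citet{ghadimi2015} for the heavy-ball method and
\citet{chen2019} for Adam-type methods. \citet{alacaoglu2020} note that such
proofs for Adam-type methods exploit the absence of a projection. For the
projected heavy-ball method, \citet{tao2021} do handle a shifted iterate, by
testing the optimality condition of the projection at both the comparator and
the previous iterate. Our Lemma~\ref{lem:proj} uses the same two test points.
Their shift is along the realized displacement $\bx_{t+1}-\bx_t$, which in
SAdam no longer determines the momentum once the constraint is active. We
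shift along the step \emph{before} projection. Finally, the logarithmic
estimate in Lemma~\ref{lem:sum} is the scalar case of one in
\citet{hazan2007}, combined with the standard use of convexity for moving
averages.

\section{SAdam}
This section recalls the algorithm and its hypotheses, states the regret
bounds, and compares the proof with the earlier ones.

\subsection{The Algorithm}
Throughout, $\D$ is closed and convex and contains the initial point $\bx_1$.
This is implicit in \citet{wang2019}, where $\bx_1=\mathbf{0}$.

\begin{defn}\label{def:sc}
A function $f$ is $\lambda$-strongly convex on $\D$ if, for all
$\bx,\bu\in\D$,
\[
f(\bx)-f(\bu)\le\nabla f(\bx)^\top(\bx-\bu)-\frac{\lambda}{2}\|\bx-\bu\|^2 .
\]
\end{defn}

\begin{algorithm}[h]
\caption{SAdam \citep{wang2019}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha,\delta>0$, $\beta_{1t}\in[0,1)$,
$\beta_{2t}\in[0,1]$
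\STATE \textbf{Initialize:} $\mm_0=\mathbf{0}$, $V_0=0$, $\bx_1\in\D$
\FOR{$t=1,\dots,T$}
\STATE $\bg_t=\nabla f_t(\bx_t)$
\STATE $\mm_t=\beta_{1t}\mm_{t-1}+(1-\beta_{1t})\bg_t$
\STATE $V_t=\beta_{2t}V_{t-1}+(1-\beta_{2t})\,{\rm diag}(\bg_t\bg_t^\top)$
\STATE $\hat V_t=V_t+\frac{\delta}{t}I$
\STATE $\bx_{t+1}=\Pi_\D^{\hat V_t}
\big(\bx_t-\frac{\alpha}{t}\hat V_t^{-1}\mm_t\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method is given in Algorithm~\ref{alg}. Two conditions say that $tv_{t,i}$
grows neither too fast nor too slowly.

\begin{condi}\label{c:up}
For all $t\in[T]$ and $i\in[d]$,
$\;tv_{t,i}-(t-1)v_{t-1,i}\le\alpha\lambda(1-\beta_1)$.
\end{condi}

\begin{condi}\label{c:low}
There is $\zeta>0$ such that, for all $t\in[T]$ and $i\in[d]$,
$\;tv_{t,i}\ge\frac1\zeta\sum_{j=1}^tg_{j,i}^2$.
\end{condi}

These are Conditions 3 and 4 of \citet{wang2019}. They impose the first for
every $\alpha$ above a threshold $C/\lambda$ and run the algorithm with such
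an $\alpha$; we need it only for the $\alpha$ in use. They write the second
with the recursion for $v_{t,i}$ unrolled.

\subsection{Theoretical Guarantees}
The bounds depend on the gradients through
\[
L_T:=\sum_{i=1}^d\log\Big(1+\frac{1}{\zeta\delta}\sum_{t=1}^Tg_{t,i}^2\Big).
\]

\begin{thm}\label{thm:main}
Let $f_1,\dots,f_T$ be $\lambda$-strongly convex, let
$\beta_{1t}=\beta_1\nu^{t-1}$ with $\beta_1\in[0,1)$ and $\nu\in[0,1]$, and
let Conditions \ref{c:up} and \ref{c:low} hold. Then SAdam has regret
\[
R(T)\le\frac{\delta\|\bx_1-\bx_*\|^2}{2\alpha(1-\beta_1)}
+\frac{\alpha\zeta}{2(1-\beta_1)^3}\,L_T .
\]
\end{thm}

The complete proof is in Appendices \ref{app:main} and \ref{app:sum}. If $\D$
has $\ell_\infty$-diameter at most $D_\infty$, then
$\|\bx_1-\bx_*\|^2\le dD_\infty^2$. Doubling the last term and adding a
nonnegative one gives the original theorem.

\begin{cor}[Theorem 1 of \citealp{wang2019}]
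Assume in addition that $\nu<1$, that $\D$ has $\ell_\infty$-diameter at most
$D_\infty$, and that $\|\nabla f_t\|_\infty\le G_\infty$ on $\D$ for all $t$.
Then
\[
R(T)\le\frac{dD_\infty^2\delta}{2\alpha(1-\beta_1)}
+\frac{d\beta_1D_\infty^2(G_\infty^2+\delta)}{2\alpha(1-\beta_1)(\nu-1)^2}
+\frac{\alpha\zeta}{(1-\beta_1)^3}\,L_T .
\]
\end{cor}

\begin{rem}[Comparison of the proofs]
Our proof expands one square at two consecutive times and subtracts. The
Young step and the series of \citet{wang2019} do not occur, and neither do the
movement term and the boundary term of \citet{alacaoglu2020}. Both of those
proofs quote the non-expansiveness of the projection. Lemma~\ref{lem:proj}
takes its place, and its proof needs just one more test point. All three
proofs bound the sum of the squared momentum norms, which we do by a one-step
recursion, with no unrolling. The only other ingredient is a sequence of
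scalar weights, whose properties are read off from one formula and which are
all equal to $1$ when the momentum is constant.
\end{rem}

\begin{rem}[An explicit schedule]
Let $1-\frac1t\le\beta_{2t}\le1-\frac\gamma t$ with $\gamma\in(0,1]$, and let
$\|\bg_t\|_\infty\le G_\infty$ for all $t$. Step 6 gives
$v_{t,i}\le G_\infty^2$ and
\[
\gamma g_{t,i}^2\le tv_{t,i}-(t-1)v_{t-1,i}
\le(1-\gamma)v_{t-1,i}+g_{t,i}^2\le(2-\gamma)G_\infty^2 .
\]
So both conditions hold with $\zeta=1/\gamma$ and
$\alpha\ge\frac{(2-\gamma)G_\infty^2}{\lambda(1-\beta_1)}$, as
\citet{wang2019} observed. Their Corollaries 2 and 3, the latter on
SC-RMSprop, therefore follow as well.
\end{rem}

Finally, keeping two factors that the proof discards improves the dependence
on $\beta_1$. This refinement, proved in Appendix~\ref{app:sharp}, is not
needed for the results above.

\begin{thm}\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main},
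\[
R(T)\le\frac{\delta\|\bx_1-\bx_*\|^2}{2\alpha(1-\beta_1)}
+\frac{(1+\beta_1)\alpha\zeta}{2(1-\beta_1)}\,L_T .
\]
If $\nu=1$, the factor $1-\beta_1$ may be deleted both from the first term and
from Condition~\ref{c:up}.
\end{thm}

The last statement covers the setting of \citet[Theorem~3]{alacaoglu2020},
namely $\nu=1$, $\beta_{2t}=1-1/t$ (so $\zeta=1$) and
$\alpha\ge G_\infty^2/\lambda$. Their coefficient of $L_T$ is
$\alpha/(1-\beta_1)$.

\section{Conclusion and Future Work}
The regret bound of SAdam follows from the telescoping argument for OGD,
applied to a shifted iterate. In particular, the term of order $(1-\nu)^{-2}$
in the original bound is unnecessary. Our argument uses the momentum schedule
only through the fact that $\beta_{1t}/(1-\beta_{1t})$ is a non-increasing
convex sequence, so it also applies to $\beta_{1t}=\beta_1/t$. We have not
determined whether an equally short argument handles every non-increasing
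schedule on an unbounded decision set.

\begin{thebibliography}{9}
\bibitem[Alacaoglu et~al.(2020)]{alacaoglu2020}
A.~Alacaoglu, Y.~Malitsky, P.~Mertikopoulos, and V.~Cevher.
A new regret analysis for Adam-type algorithms.
In \emph{ICML}, 2020. arXiv:2003.09729.

\bibitem[Chen et~al.(2019)]{chen2019}
X.~Chen, S.~Liu, R.~Sun, and M.~Hong.
On the convergence of a class of Adam-type algorithms for non-convex
optimization. In \emph{ICLR}, 2019.

\bibitem[Ghadimi et~al.(2015)]{ghadimi2015}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson.
Global convergence of the heavy-ball method for convex optimization.
In \emph{European Control Conference}, 2015. arXiv:1412.7457.

\bibitem[Hazan et~al.(2007)]{hazan2007}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Kingma and Ba(2015)]{kingma2015}
D.~P. Kingma and J.~Ba.
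Adam: A method for stochastic optimization.
In \emph{ICLR}, 2015. arXiv:1412.6980.

\bibitem[Mukkamala and Hein(2017)]{mukkamala2017}
M.~C. Mukkamala and M.~Hein.
Variants of RMSProp and Adagrad with logarithmic regret bounds.
In \emph{ICML}, 2017. arXiv:1706.05507.

\bibitem[Reddi et~al.(2018)]{reddi2018}
S.~J. Reddi, S.~Kale, and S.~Kumar.
On the convergence of Adam and beyond.
In \emph{ICLR}, 2018. arXiv:1904.09237.

\bibitem[Tao et~al.(2021)]{tao2021}
W.~Tao, S.~Long, G.~Wu, and Q.~Tao.
The role of momentum parameters in the optimal convergence of adaptive
Polyak's heavy-ball methods. In \emph{ICLR}, 2021. arXiv:2102.07314.

\bibitem[Wang et~al.(2019)]{wang2019}
G.~Wang, S.~Lu, W.~Tu, and L.~Zhang.
SAdam: A variant of Adam for strongly convex functions.
arXiv:1905.02957, 2019.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We start with the geometric fact. Its case $\kappa=0$ is the inequality used
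for OGD.

\begin{lem}\label{lem:proj}
Let $H\succ0$, $\bx,\bu\in\D$, $\bp\in\mathbb{R}^d$ and
$\bx^+=\Pi_\D^H(\bx-\bp)$. Then, for every $\kappa\ge0$,
\[
\|\bx^+-\bu-\kappa\bp\|_H\le\|\bx-\bu-(1+\kappa)\bp\|_H .
\]
\end{lem}

\begin{proof}
Put $\bn=\bx-\bp-\bx^+$. The optimality condition of the projection is
$\langle\bn,\bz-\bx^+\rangle_H\le0$ for all $\bz\in\D$. Taking $\bz=\bu$ gives
$\langle\bn,\bx^+-\bu\rangle_H\ge0$, and taking $\bz=\bx$ gives
$\langle\bn,\bp\rangle_H\le-\|\bn\|_H^2\le0$. Hence $\br=\bx^+-\bu-\kappa\bp$
satisfies $\langle\bn,\br\rangle_H\ge0$. So $\|\br\|_H\le\|\br+\bn\|_H$, which
is the claim.
\end{proof}

Write $H_t=(tV_t+\delta I)/\alpha$ for $t\ge0$, and
$c_t=\beta_{1t}/(1-\beta_{1t})$ for $t\ge1$. Rescaling a norm does not change
the projection, so Steps 8 and 5 read
\begin{equation}\label{eq:alg}
\bx_{t+1}=\Pi_\D^{H_t}(\bx_t-H_t^{-1}\mm_t),
\qquad
\bg_t=(1+c_t)\mm_t-c_t\mm_{t-1}.
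\end{equation}
Define the weights
\[
w_t:=1+c_t-c_{t+1}
=1+\frac{(1-\nu)\beta_{1t}}{(1-\beta_{1t})(1-\nu\beta_{1t})}
\quad(t\ge1),\qquad w_0:=w_1 .
\]
The fraction is nonnegative and non-decreasing in $\beta_{1t}$, so
$1\le w_t\le w_{t-1}\le1+c_1=\frac{1}{1-\beta_1}$. With Condition~\ref{c:up},
this gives
\begin{equation}\label{eq:metric}
w_tH_t-w_{t-1}H_{t-1}\preceq w_t(H_t-H_{t-1})\preceq\lambda I .
\end{equation}

Let $\by_t=\bx_t-\bx_*$. Our potential is
\[
\Phi_t:=\frac{w_t}{2}
\Big\|\by_{t+1}-\frac{c_{t+1}}{w_t}H_t^{-1}\mm_t\Big\|_{H_t}^2,
\qquad 0\le t\le T .
\]
For $t\in[T]$, bound $\Phi_t$ by Lemma~\ref{lem:proj} with
$\bp=H_t^{-1}\mm_t$ and $\kappa=c_{t+1}/w_t$, so that $1+\kappa=(1+c_t)/w_t$.
Expanding the resulting square, and also the square that defines $\Phi_{t-1}$,
we get
\begin{align}
\Phi_t&\le\frac{w_t}{2}\|\by_t\|_{H_t}^2-(1+c_t)\mm_t^\top\by_t
+\frac{(1+c_t)^2}{2w_t}\|\mm_t\|_{H_t^{-1}}^2,\label{eq:new}\\
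\Phi_{t-1}&=\frac{w_{t-1}}{2}\|\by_t\|_{H_{t-1}}^2-c_t\mm_{t-1}^\top\by_t
+\frac{c_t^2}{2w_{t-1}}\|\mm_{t-1}\|_{H_{t-1}^{-1}}^2.\label{eq:old}
\end{align}
Discard the last term of \eqref{eq:old}, which is nonnegative, and subtract.
By \eqref{eq:alg}, \eqref{eq:metric}, $w_t\ge1$ and
$1+c_t\le\frac{1}{1-\beta_1}$,
\[
\Phi_t-\Phi_{t-1}\le\frac\lambda2\|\by_t\|^2-\bg_t^\top\by_t
+\frac{\|\mm_t\|_{H_t^{-1}}^2}{2(1-\beta_1)^2}.
\]
By Definition~\ref{def:sc}, the first two terms on the right add up to at most
$f_t(\bx_*)-f_t(\bx_t)$. Summing over $t$ and using $\Phi_T\ge0$, we obtain
\[
R(T)\le\Phi_0+\frac{1}{2(1-\beta_1)^2}\sum_{t=1}^T\|\mm_t\|_{H_t^{-1}}^2,
\qquad
\Phi_0=\frac{w_1\delta\|\by_1\|^2}{2\alpha}
\le\frac{\delta\|\bx_1-\bx_*\|^2}{2\alpha(1-\beta_1)} .
\]
The next lemma finishes the proof.

\begin{lem}\label{lem:sum}
Under Condition~\ref{c:low},
$\;\sum_{t=1}^T\|\mm_t\|_{H_t^{-1}}^2\le\frac{\alpha\zeta}{1-\beta_1}L_T$.
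\end{lem}

\section{Proof of Lemma \ref{lem:sum}}\label{app:sum}
Put $s_{t,i}=\zeta\delta+\sum_{j=1}^tg_{j,i}^2$ and
$q_t=\sum_{i=1}^dm_{t,i}^2/s_{t,i}$. Condition~\ref{c:low} gives
$\|\mm_t\|_{H_t^{-1}}^2\le\alpha\zeta q_t$. By convexity of the square,
$m_{t,i}^2\le\beta_{1t}m_{t-1,i}^2+(1-\beta_{1t})g_{t,i}^2$. Divide by
$s_{t,i}\ge s_{t-1,i}$, use
$g_{t,i}^2/s_{t,i}=1-s_{t-1,i}/s_{t,i}\le\log(s_{t,i}/s_{t-1,i})$, and sum
over $i$:
\begin{equation}\label{eq:q}
q_t\le\beta_{1t}q_{t-1}+(1-\beta_{1t})\ell_t,
\qquad\text{where}\quad
\ell_t:=\sum_{i=1}^d\log\frac{s_{t,i}}{s_{t-1,i}}\ge0 .
\end{equation}
In particular, $q_t\le\beta_1q_{t-1}+\ell_t$. Since $q_0=0$ and
$\sum_{t=1}^T\ell_t=L_T$, summing over $t$ yields
$(1-\beta_1)\sum_{t=1}^Tq_t\le L_T$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
Let $M_t=\|\mm_t\|_{H_t^{-1}}^2$ and
$K=1+2c_1=\frac{1+\beta_1}{1-\beta_1}$. Subtract \eqref{eq:old} from
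\eqref{eq:new} and sum as before, this time keeping the last term of
\eqref{eq:old}. Since $M_0=0$,
\[
R(T)\le\Phi_0+\sum_{t=1}^T\frac{(1+c_t)^2-c_{t+1}^2}{2w_t}M_t
+\frac{c_{T+1}^2}{2w_T}M_T
\le\Phi_0+\frac{K\alpha\zeta}{2}\Big(\sum_{t=1}^Tq_t+c_{T+1}q_T\Big).
\]
The second step uses $((1+c_t)^2-c_{t+1}^2)/w_t=1+c_t+c_{t+1}\le K$, together
with $c_{T+1}/w_T\le K$ and $M_t\le\alpha\zeta q_t$. Dividing \eqref{eq:q} by
$1-\beta_{1t}$ gives $(1+c_t)q_t-c_tq_{t-1}\le\ell_t$, and these inequalities
sum to
\[
\sum_{t=1}^Tw_tq_t+c_{T+1}q_T\le L_T .
\]
As $w_t\ge1$, we conclude that $R(T)\le\Phi_0+\frac12K\alpha\zeta L_T$, which
proves the bound. If $\nu=1$, then every $w_t$ equals $1$. In that case
$\Phi_0=\delta\|\bx_1-\bx_*\|^2/(2\alpha)$, and \eqref{eq:metric}, the only
place where Condition~\ref{c:up} is used, needs just
$tv_{t,i}-(t-1)v_{t-1,i}\le\alpha\lambda$. \qed

\end{document}
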